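\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theo}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\two}{\mathbf{2}}

\begin{document}

\title{A Short Proof of the Hardness of Finding Leafless Elementary Trapping Sets and Elementary Absorbing Sets of LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leafless elementary trapping sets (LETSs) and elementary absorbing sets (EABSs) are among the main causes of the error floor of low-density parity-check (LDPC) codes. Dehghan and Banihashemi showed that, for fixed $3\le\alpha\le\beta$, minimizing the number $b$ of odd-degree check nodes over the LETSs of a given size $a$ in an $(\alpha,\beta)$-regular Tanner graph is NP-hard to approximate within any factor. Their proof passes through three intermediate satisfiability problems. We give a direct reduction from Monotone 1-IN-3 SAT, in which the parity-check matrix is a single block matrix that is regular by inspection. The proof covers all fixed $\alpha,\beta\ge3$, and it applies to EABSs as well. A second short reduction shows that, in Tanner graphs that need not be regular, minimizing $a$ for a given $b$ is NP-hard to approximate within any factor, for both kinds of sets, already when $b=0$.
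\end{abstract}

\section{Introduction}

When an iterative decoder for a low-density parity-check (LDPC) code fails at a high signal-to-noise ratio, the failure can usually be traced to a {\em trapping set} in the Tanner graph~\cite{Ric}. Such a set is described by its size $a$ and by the number $b$ of check nodes that are adjacent to it an odd number of times. Two families have received particular attention: the {\em leafless elementary trapping sets (LETSs)}~\cite{HB} and the {\em elementary absorbing sets (EABSs)}, see~\cite{Dol}. Since lists of these sets are used to estimate and to lower error floors, one would like to know how hard they are to find.

McGregor and Milenkovic~\cite{MM} proved inapproximability results for general and for elementary trapping sets. Dehghan and Banihashemi~\cite{DB} then treated LETSs and EABSs. Their main theorem concerns $(\alpha,\beta)$-regular Tanner graphs with fixed $3\le\alpha\le\beta$, and says that the smallest $b$ of a LETS of a given size is NP-hard to approximate within any factor. They obtained the same conclusion for EABSs and, in general Tanner graphs, for the smallest $a$ with a given $b$. Recently, Jia {\em et al.}~\cite{Jia} showed that the minimum distance problem is NP-complete for $(\alpha,\beta)$-regular graphs with fixed $\alpha,\beta\ge3$. Their result concerns trapping sets with $b=0$ that need not be elementary.

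The difficulty in the main theorem of~\cite{DB} is to meet both degree constraints exactly. Starting from Monotone 1-IN-3 SAT, the proof there first brings the clause length to $\beta$, in three cases. It then brings the number of occurrences of every variable to three, and finally to $\alpha$. Each stage has its own family of auxiliary clauses, and the last two also replicate the formula. The outcome is the NP-completeness of monotone 2-IN-$\beta$ satisfiability with $\alpha$ occurrences per variable. Hardness results for such regular problems go back to Moore and Robson~\cite{MR} for $\alpha=\beta=3$, and to Kratochv\'il~\cite{Kra}, who studied them as colorings of regular hypergraphs. Quoting a result of this kind would leave the difficulty inside its proof, and we use none of them.

In this paper, we meet both degree constraints at once, with the matrix in~(\ref{eq:H}). The idea is to give each clause a $\beta\times\beta$ array of variable nodes, with one check node for every row and every column. The truth values of the clause occupy one column, and their cyclic shifts fill the other columns, so that all row sums and column sums agree. Further copies of the row checks, each with one neighbor changed, keep the truth values consistent between clauses. There is no case distinction on $\alpha$ or $\beta$, no replication of the formula, and no need for the assumption $\alpha\le\beta$. The only external result used is the NP-completeness of unrestricted Monotone 1-IN-3 SAT. We also replace the two reductions of~\cite{DB} for minimizing $a$ by a single one, which uses $b=0$ and sparse, irregular graphs.

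Several ingredients are borrowed. From~\cite{DB} we take the closing edge count, the padding and complementing of clauses, and the observation that two constraints which differ in one variable force an equality. Linking the occurrences of a variable in a cycle is a standard device, see~\cite{Tov}, and row and column checks on an array are those of a product code. What we add is the array filled by cyclic shifts, which makes the separate degree adjustments unnecessary.

Section~\ref{sec2} fixes the notation and states the problems. Sections~\ref{sec3} and~\ref{sec4} deal with LETSs and EABSs, respectively, and Section~\ref{sec5} contains closing remarks.

\section{Preliminaries}
\label{sec2}

A $0/1$ matrix $H$ defines a simple bipartite {\em Tanner graph} $G=(U\cup W,E)$. The {\em variable nodes} $U$ are its columns, the {\em check nodes} $W$ are its rows, and the edges are its ones. The graph is {\em $(\alpha,\beta)$-regular} if every column has $\alpha$ ones and every row has $\beta$ ones. All arithmetic on matrices is over the integers, and $\two$ denotes a vector whose entries all equal $2$.

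Let $S\subseteq U$ be nonempty, with indicator vector $s$, and let $G(S)$ be the subgraph induced by $S$ and its neighbors. The entry of $Hs$ at a check node is the number of neighbors that this node has in $S$. A check node of $G(S)$ is {\em satisfied} if this number is even, and {\em unsatisfied} otherwise. We call $S$ an {\em $(a,b)$ trapping set} if $|S|=a$ and there are $b$ unsatisfied check nodes. It is an {\em elementary trapping set (ETS)} if no entry of $Hs$ exceeds $2$. An ETS is a {\em LETS} if each of its nodes has at least two satisfied neighbors. It is an {\em EABS} if each of its nodes has more satisfied than unsatisfied neighbors.

A nonempty set is an ETS with $b=0$ exactly when every entry of $Hs$ is $0$ or $2$. All neighbors of such a set are satisfied, which gives the following.

{\bf Fact 1.} If all variable degrees are at least two, then for a nonempty set $S$ these statements are equivalent: $S$ is a LETS with $b=0$; $S$ is an EABS with $b=0$; every entry of $Hs$ is $0$ or $2$.

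An instance $\Phi=(X,C)$ of {\em Monotone 1-IN-3 SAT} consists of a set $X$ of variables and a nonempty set $C$ of clauses, each made of three distinct variables. The question is whether $\Phi$ has a {\em 1-IN-3 assignment}, that is, a $0/1$ assignment with $x+y+z=1$ for every $\{x,y,z\}\in C$. This problem is NP-complete~\cite{Sch},~\cite[Problem LO4]{GJ}.

We consider the four problems of~\cite{DB}, where $\alpha$ and $\beta$ are fixed:
\begin{itemize}
\item {\em Min-$b$-LETS} and {\em Min-$b$-EABS}: the input is an $(\alpha,\beta)$-regular Tanner graph and an integer $a\ge1$. Minimize $b$ over its LETSs, respectively EABSs, of size $a$.
\item {\em Min-$a$-LETS} and {\em Min-$a$-EABS}: the input is a Tanner graph and an integer $b\ge0$. Minimize $a$ over its LETSs, respectively EABSs, with $b$ unsatisfied check nodes.
\end{itemize}

An {\em approximation algorithm} with factor $\rho\ge1$, where $\rho$ may depend arbitrarily on the input, runs in polynomial time and returns a feasible set of cost at most $\rho$ times the optimum whenever a feasible set exists. Its output can be checked, so it decides whether a feasible set exists. The same holds for an algorithm that estimates only the optimal value, taken to be $\infty$ when nothing is feasible. Thus, as in~\cite{DB}, a problem is NP-hard to approximate within any factor once the existence of a feasible set is shown to be NP-hard to decide.

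\section{Complexity of Finding LETSs}
\label{sec3}

\begin{theo}\label{T1}
For all fixed integers $\alpha\ge3$ and $\beta\ge3$, {\em Min-$b$-LETS} is NP-hard to approximate within any factor.
\end{theo}

\begin{proof}
Let $\Phi=(X,C)$ be an instance of {\em Monotone 1-IN-3 SAT}.

{\bf Step 1.} (Padding) With two new variables $t$ and $f$, form the system
\begin{equation}\label{eq:sys}
\begin{aligned}
x+y+z+(\beta-3)f&=2 \qquad \text{for each } \{x,y,z\}\in C,\\
2t+(\beta-2)f&=2 .
\end{aligned}
\end{equation}
It has a $0/1$ solution if and only if $\Phi$ has a 1-IN-3 assignment. Indeed, the complement of a 1-IN-3 assignment is a solution together with $t=1$ and $f=0$. Conversely, in any $0/1$ solution the last equation gives $(\beta-2)f\le2$, and hence $(\beta-3)f\in\{0,1\}$. So either $x+y+z=1$ for all clauses or $x+y+z=2$ for all clauses, and the assignment to $X$ or its complement is a 1-IN-3 assignment.

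{\bf Step 2.} (The matrix) Write out the multiples in~(\ref{eq:sys}) as repeated terms, so that each of its $m$ equations has exactly $\beta$ terms. There are $N=m\beta$ {\em positions} $(e,i)$, where $e$ is an equation and $i\in\mathbb{Z}_\beta$ numbers its terms. Let $B$ be the $m\times N$ matrix that sums the positions of each equation, so that $(Bv)(e)=\sum_i v(e,i)$. Let $P$ be an $N\times N$ permutation matrix with one cycle for each variable in the system, running through the positions of that variable. Then $Pv=v$ says that $v$ gives the same value to all occurrences of each variable. Therefore~(\ref{eq:sys}) has a $0/1$ solution if and only if
\begin{equation}\label{eq:v}
Pv=v \quad\text{and}\quad Bv=\two \qquad\text{for some } v\in\{0,1\}^N .
\end{equation}
With $I$ the $N\times N$ identity matrix, let $G$ be the Tanner graph of
\begin{equation}\label{eq:H}
H=\left[\begin{array}{cccc}
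B&0&\cdots&0\\
0&B&\cdots&0\\
\vdots&\vdots&\ddots&\vdots\\
0&0&\cdots&B\\ \hline
I&I&\cdots&I\\
P&I&\cdots&I\\
\vdots&\vdots& &\vdots\\
P^{\alpha-2}&I&\cdots&I
\end{array}\right],
\end{equation}
which has $\beta$ block columns and is built in polynomial time. This is an $\alpha N\times\beta N$ matrix of zeros and ones. Every row has $\beta$ ones. Every column has a single one above the line and $\alpha-1$ ones below it. Hence $G$ is $(\alpha,\beta)$-regular.

We claim that~(\ref{eq:v}) holds if and only if $Hs=\two$ for some $0/1$ vector $s$. Split $s$ into blocks $s_0,\dots,s_{\beta-1}$ of length $N$. If $Hs=\two$, the top block row gives $Bs_0=\two$, and subtracting the first two block rows below the line gives $Ps_0=s_0$. So $v=s_0$ satisfies~(\ref{eq:v}). Conversely, given $v$ as in~(\ref{eq:v}), put
\[
s_j(e,i)=v(e,i+j), \qquad i,j\in\mathbb{Z}_\beta .
\]
Summing this over $i$, or over $j$, gives $(Bv)(e)=2$. Thus $Bs_j=\two$ for every $j$, and $s_0+\dots+s_{\beta-1}=\two$. Since $s_0=v$, we also have $P^ks_0=s_0$ for every $k$. Hence $Hs=\two$.

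{\bf Step 3.} (Counting) Take $a=2N$. For a set $S$ with indicator vector $s$, the $\alpha N$ entries of $Hs$ add up to $\alpha|S|$. If $S$ is an ETS of size $2N$, these entries are at most $2$ and have average $2$, so $Hs=\two$. Conversely, if $Hs=\two$, then $|S|=2N$, and $S$ is a $(2N,0)$ LETS by Fact~1.

We conclude that $G$ has a $(2N,0)$ LETS if $\Phi$ has a 1-IN-3 assignment, and has no ETS of size $2N$ at all otherwise.
\end{proof}

\begin{rem}
The theorem remains true if $G$ must be connected and have no two check nodes with the same neighbors, and also if $G(S)$ must be connected. To see this, add to~(\ref{eq:sys}) the equation $x+x'+t+(\beta-3)f=2$ for each $x\in X$, with a new variable $x'$, and then list every equation $\alpha$ times. Step~1 still holds, with $x'=1-x$ in the constructed solution, and Steps~2 and~3 are unchanged. Each cycle of $P$ now has length at least $\alpha$, so the rows of $H$ are distinct.

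The $\beta^2$ variable nodes belonging to an equation are joined by the check nodes of the blocks $B$ and of the block row $[I\ I\cdots I]$. The block row $[P\ I\cdots I]$ links the arrays of equations that share a variable. Every equation contains $t$ or shares a variable with one that does, so $G$ is connected. For $G(S)$, perform the shifts of Step~2 along a cyclic order of each equation in which its two terms of value $1$ are adjacent. The nodes of $S$ in each array then lie on one cycle of $G(S)$, and arrays that share a variable of value $1$ are linked in $G(S)$. Since $t=1$ and every clause has a variable of value $1$, the graph $G(S)$ is connected.
\end{rem}

\begin{theo}\label{T2}
{\em Min-$a$-LETS} is NP-hard to approximate within any factor, even when $b=0$, all check degrees are at most four, and the average variable degree is less than five.
\end{theo}

\begin{proof}
Let $\Phi=(X,C)$ be an instance of {\em Monotone 1-IN-3 SAT}. By adding unused variables, we may assume that $|X|\ge|C|$. Create a variable node $t$ and, for each $x\in X$, variable nodes $x_1,x_2,x_3,x_4$ and four check nodes with neighborhoods
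\begin{equation}\label{eq:four}
\{t,x_1,x_2\},\quad \{t,x_2,x_3\},\quad \{t,x_3,x_4\},\quad \{x_1,x_2,x_3,x_4\}.
\end{equation}
For each clause $\{x,y,z\}$, add a check node with neighborhood $\{t,x_1,y_1,z_1\}$. The graph is connected and has $4|X|+1$ variable nodes and at most $17|X|$ edges, so the stated degree bounds hold. All variable degrees are at least two. By Fact~1, the LETSs with $b=0$ are the nonempty sets $S$ that meet every neighborhood in zero or two nodes.

Let $S$ be such a set, and suppose that $t\notin S$. For each $x$, the first three sets in~(\ref{eq:four}) force $S$ to contain all of $x_1,\dots,x_4$ or none of them, and the fourth set rules out all. Then $S$ is empty, a contradiction. So $t\in S$, and $S$ contains exactly one of $x_1,y_1,z_1$ for each clause $\{x,y,z\}$. Setting $x=1$ precisely when $x_1\in S$ gives a 1-IN-3 assignment.

Conversely, given a 1-IN-3 assignment, let $S$ consist of $t$, the nodes $x_1,x_3$ for each $x$ of value $1$, and the nodes $x_2,x_4$ for each $x$ of value $0$. This set meets every neighborhood in exactly two nodes, and $G(S)$ is connected through $t$. Thus a LETS with $b=0$ exists if and only if $\Phi$ has a 1-IN-3 assignment.
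\end{proof}

\section{Complexity of Finding EABSs}
\label{sec4}

\begin{theo}\label{T3}
For all fixed integers $\alpha\ge3$ and $\beta\ge3$, {\em Min-$b$-EABS} is NP-hard to approximate within any factor.
\end{theo}

\begin{proof}
Use the graph of~(\ref{eq:H}) with $a=2N$. If $\Phi$ has a 1-IN-3 assignment, the $(2N,0)$ LETS from the proof of Theorem~\ref{T1} is an EABS by Fact~1. Otherwise there is no ETS of size $2N$, and hence no EABS of that size.
\end{proof}

\begin{theo}\label{T4}
{\em Min-$a$-EABS} is NP-hard to approximate within any factor, even when $b=0$, all check degrees are at most four, and the average variable degree is less than five.
\end{theo}

\begin{proof}
By Fact~1, the graph in the proof of Theorem~\ref{T2} has the same EABSs with $b=0$ as LETSs with $b=0$.
\end{proof}

\section{Conclusion}
\label{sec5}

We derived the four inapproximability theorems of~\cite{DB} from two direct reductions from {\em Monotone 1-IN-3 SAT}. For the problems of minimizing $b$, the whole task of making the Tanner graph regular is done by the matrix~(\ref{eq:H}). Its rows fall into $\alpha$ groups of $N$, each containing a single one in every column. The hard instances therefore also have the layered form of Gallager's original codes~\cite{Gal}.

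As in~\cite{DB}, what is hard is to decide whether any feasible set exists, the sets in question have size proportional to the block length, and the graphs contain cycles of length four. The arguments do not address sets of small size or graphs of larger girth.

\end{document}
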